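\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\mmFair}{\textsc{MinimaxFair}}
\newcommand{\mmFairCon}{\textsc{MinimaxFairRelaxed}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Minimax Group Fairness: One Short Proof for Both Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diana, Gill, Kearns, Kenthapadi and Roth gave two oracle-efficient algorithms for \emph{minimax group fairness} and derived their convergence from two regret bounds and an equilibrium theorem. We prove both guarantees by one short argument that quotes no outside result. If each weight update is carried out gradually, the payoff of the underlying game traces a \emph{sawtooth}: the oracle resets it to at most the optimum in every round, and it then climbs with bounded slope. The area under the sawtooth can be read off from the final weights, and the theorems follow. We need the same number of rounds for the first algorithm and fewer for the second. We start the first algorithm from uniform weights and run the second at a constant learning rate, and we show by example that the stated guarantees fail under the original choices of these two parameters.
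\end{abstract}

\section{Introduction}
\label{sec:intro}

A model is minimax fair for a collection of $K$ groups if its largest group error is as small as the model class allows. Following Martinez et al.~\cite{martinez}, Diana et al.~\cite{diana} adopted this criterion because, unlike equality of errors, it never rewards harming one group without helping another. Their main result (Theorems 1 and 3 of \cite{diana}) reduces minimax fair learning to ordinary weighted learning. The algorithm \mmFair\ comes within $\epsilon$ of the minimax error after $T_1$ calls to a learning oracle. The algorithm \mmFairCon\ minimizes overall error subject to a cap on the group errors, again to within $\epsilon$, after $T_2$ calls. Here
\[
T_1=\frac{\ln K}{2\epsilon^2},\qquad T_2=\frac{1}{4\epsilon^2}\Big(\frac1{\epsilon^2}+2K\Big)^2 .
\]

The proofs in \cite{diana} quote one regret bound for exponential weights \cite{cbl} and another for online gradient descent \cite{zinkevich}, and then apply the theorem of Freund and Schapire \cite{fs} to obtain an approximate equilibrium. For \mmFairCon, a further penalty argument passes from equilibrium to feasibility. We show that all of these steps can be skipped.

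\medskip
\noindent This paper does two things.
\begin{enumerate}
\item It derives both guarantees from one observation (Lemma~\ref{lem:saw}), after which each algorithm needs only the derivative and the integral of its payoff. The groups may overlap, the model class is arbitrary, and the constraints need not be strictly feasible. We obtain $T_1$ with its exact constant, and $2K/\epsilon^3\le T_2$ in place of $T_2$.
\item It settles two parameter choices that affect whether the statements are true. In \cite{diana}, \mmFair\ starts from the group proportions, whereas the regret bound used there assumes a uniform start. Also, \mmFairCon\ is analyzed with learning rate $t^{-1/2}$ through a regret bound for bounded domains, whereas the algorithm does not confine its weights to one. Appendix~\ref{app} gives a counterexample for each choice. We therefore allow any starting distribution in the first algorithm, with the uniform one giving $T_1$. We leave the second algorithm unchanged and set its learning rate, which is an input, to a constant.
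\end{enumerate}

\subsection{Related Work}

Chen et al.~\cite{chen} and Agarwal et al.~\cite{agarwal} also analyze algorithms of this type through regret. The shortest earlier arguments that we know avoid regret, and they treat the two problems by different computations.

For the minimax problem, Young \cite[Lemma 6.2 and Corollary 6.2]{young} obtains $T_1$ for a nearly identical algorithm by tracking the total weight. His proof uses a chord bound for the exponential and an inequality quoted from Hoeffding \cite{hoeffding}, whose own proof takes a second-order expansion of an auxiliary function. We track the same total weight, but we need neither inequality. What remains is the fact that a $[0,1]$-valued variable has variance at most $1/4$. This fact also drives the textbook proof of Hoeffding's lemma by exponential tilting \cite[Lemma 2.2]{blm}. Here the tilted distributions are the algorithm's own weights, so there is nothing auxiliary to construct.

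For the constrained problem, \mmFairCon\ at a constant rate is an instance of the drift-plus-penalty method. Neely's analysis of the squared norm of the weights \cite[inequalities (23) and (30)]{neely} implies our Theorem~\ref{thm:relaxed}, so we do not claim its rate as new. For that theorem alone, his computation and ours are of similar length. Our saving over Young and Neely is thus more modest than our saving over \cite{diana}. It consists of removing the quoted inequalities and replacing two arguments by one, in which both potentials appear on integrating the payoff.

The idea of interpolating between rounds comes from Sorin \cite{sorin} and from Kwon and Mertikopoulos \cite{km}. The area estimate in Lemma~\ref{lem:saw} has a counterpart in the proof of \cite[Theorem 5.1]{km}. That proof bounds regret on a compact domain using convex conjugates and strong convexity. We compare the payoff directly with the optimum, which needs neither tool and allows unbounded weights.

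\section{Framework and Preliminaries}
\label{sec:prelim}

Fix a sample $(x_i,y_i)_{i=1}^n$, nonempty and possibly overlapping groups $G_1,\dots,G_K\subseteq\{1,\dots,n\}$, a model class $H$, and a loss $L$ with values in $[0,1]$. The population error and the group errors of $h\in H$ are
\[
\ell(h)=\frac1n\sum_{i=1}^n L(h(x_i),y_i),\qquad \ell_k(h)=\frac1{|G_k|}\sum_{i\in G_k}L(h(x_i),y_i).
\]
They extend by expectation to the set $\Delta H$ of randomized models. For a given cap $\gamma$, the two problems are
\begin{align}
\OPT_1&=\inf_{h\in\Delta H}\ \max_k \ell_k(h),\label{eq:p1}\\
\OPT_2&=\inf\{\ell(h): h\in\Delta H,\ \ell_k(h)\le\gamma\text{ for all }k\}.\label{eq:p2}
\end{align}
As in \cite{diana}, Problem~\eqref{eq:p2} is assumed feasible. We take $\gamma\le1$, since a larger cap has the same effect as $\gamma=1$.

Let $0<\epsilon\le1$. A randomized model $h$ is \emph{$\epsilon$-optimal} for Problem~\eqref{eq:p1} if $\max_k\ell_k(h)\le\OPT_1+\epsilon$. It is \emph{$\epsilon$-optimal} for Problem~\eqref{eq:p2} if $\ell(h)\le\OPT_2+\epsilon$ and $\max_k\ell_k(h)\le\gamma+\epsilon$. We write $z_+=\max(z,0)$.

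\section{Two Player Game Formulation}
\label{sec:game}

In both algorithms of \cite{diana}, a regulator maintains nonnegative group weights $\lambda$, and a learner answers with a model that minimizes a payoff. The payoffs for the two problems are
\[
F_1(\lambda,h)=\frac{\sum_k\lambda_k\ell_k(h)}{\sum_k\lambda_k},
\qquad
F_2(\lambda,h)=\ell(h)+\sum_k\lambda_k\big(\ell_k(h)-\gamma\big).
\]
We write $\lambda(t)$ for the weights after round $t$.

\begin{algorithm}[ht]
\KwIn{rate $\eta>0$, number of rounds $T$, positive weights $q_1,\dots,q_K$ summing to $1$}
$\lambda_k(0):=q_k$ for all $k$\;
\For{$t=1$ \KwTo $T$}{
choose $h_t\in H$ minimizing $F_1(\lambda(t-1),\cdot)$\;
$\lambda_k(t):=\lambda_k(t-1)\exp\big(\eta\,\ell_k(h_t)\big)$ for all $k$\;
}
\KwOut{the uniform mixture $\bar h$ of $h_1,\dots,h_T$}
\caption{\mmFair}
\end{algorithm}

\begin{algorithm}[ht]
\KwIn{rate $\eta>0$, number of rounds $T$, cap $\gamma$}
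$\lambda_k(0):=0$ for all $k$\;
\For{$t=1$ \KwTo $T$}{
choose $h_t\in H$ minimizing $F_2(\lambda(t-1),\cdot)$\;
$\lambda_k(t):=\big(\lambda_k(t-1)+\eta\,(\ell_k(h_t)-\gamma)\big)_+$ for all $k$\;
}
\KwOut{the uniform mixture $\bar h$ of $h_1,\dots,h_T$}
\caption{\mmFairCon}
\end{algorithm}

\section{Theoretical Guarantees}
\label{sec:theory}

We work under the oracle assumption of \cite{diana}, so that each round of either algorithm costs one oracle call.

\begin{assumption}[Oracle Efficiency]
Given sample weights $w_i\ge0$, an oracle returns a minimizer of $\sum_iw_iL(h(x_i),y_i)$ over $h\in H$.
\end{assumption}

For the analysis, let round $t$ occupy the time interval $[t-1,t)$ and let its update happen gradually. That is, for $s$ in this interval, let $\lambda(s)$ be the result of the update of round $t$ with $\eta$ replaced by $(s-t+1)\eta$. The \emph{running payoff} is
\[
P(s)=F_i(\lambda(s),h_t),
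\]
where $i=1$ for \mmFair\ and $i=2$ for \mmFairCon. The path $\lambda$ is continuous and piecewise smooth on $[0,T]$, and so is $P$ within each round. Derivatives are taken away from the finitely many corners.

\begin{lemma}[Sawtooth]
\label{lem:saw}
If $P'\le c$ within every round, then $\displaystyle\frac1T\int_0^TP\le\OPT_i+\frac c2$.
\end{lemma}

\begin{proof}
A minimizer of $F_i(\lambda,\cdot)$ over $H$ is also a minimizer over $\Delta H$. Since $F_1(\lambda,h)\le\max_k\ell_k(h)$ for every $h$, and $F_2(\lambda,h)\le\ell(h)$ for every feasible $h$, each round starts with $P\le\OPT_i$. The integral of $P$ over the round is therefore at most $\int_0^1(\OPT_i+cu)\,du=\OPT_i+c/2$.
\end{proof}

\subsection{\mmFair}

\begin{theorem}
\label{thm:minimax}
For every group $k$, the output of \mmFair\ satisfies
\[
\ell_k(\bar h)\le\OPT_1+\frac\eta8+\frac{\ln(1/q_k)}{\eta T}.
\]
In particular, with uniform $q$ and $\eta=4\epsilon$, it is $\epsilon$-optimal for Problem~\eqref{eq:p1} whenever $T\ge\frac{\ln K}{2\epsilon^2}$.
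\end{theorem}

\begin{proof}
Let $W=\sum_j\lambda_j$. In round $t$ we have $\lambda_j'=\eta\,\ell_j(h_t)\lambda_j$. Hence $W'=\eta PW$, and because errors lie in $[0,1]$,
\[
P'=\eta\Big(\frac{\sum_j\lambda_j\ell_j(h_t)^2}{W}-P^2\Big)\le\eta\,(P-P^2)\le\frac\eta4 .
\]
Since $W(0)=1$, Lemma~\ref{lem:saw} gives
\[
q_k\,e^{\eta T\ell_k(\bar h)}=\lambda_k(T)\le W(T)=e^{\eta\int_0^TP}\le e^{\eta T(\OPT_1+\eta/8)}.
\]
Take logarithms. For the stated parameters, each of the two error terms is at most $\epsilon/2$.
\end{proof}

The theorem also covers the start used in \cite{diana}, where $q_k$ is proportional to $|G_k|$. In that case $\ln(1/\min_kq_k)/(2\epsilon^2)$ rounds suffice.

\subsection{\mmFairCon}

\begin{theorem}
\label{thm:relaxed}
The output of \mmFairCon\ satisfies
\begin{equation}
\label{eq:relaxed}
\ell(\bar h)+\frac{\eta T}{2}\sum_k\big(\ell_k(\bar h)-\gamma\big)_+^2\le\OPT_2+\frac{\eta K}{2}.
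\end{equation}
In particular, with $\eta=2\epsilon/K$, it is $\epsilon$-optimal for Problem~\eqref{eq:p2} whenever $T\ge2K/\epsilon^3$, and hence whenever $T\ge\frac1{4\epsilon^2}\big(\frac1{\epsilon^2}+2K\big)^2$.
\end{theorem}

\begin{proof}
In round $t$ put $g_k=\ell_k(h_t)-\gamma\in[-1,1]$. Each weight either moves with $\lambda_k'=\eta g_k$ or rests at zero. In both cases $\lambda_k'g_k\le\eta$ and $(\lambda_k^2)'=2\eta\lambda_kg_k$. Hence $P'\le\eta K$, and Lemma~\ref{lem:saw} gives
\[
\ell(\bar h)+\frac1{2\eta T}\sum_k\lambda_k(T)^2=\frac1T\int_0^TP\le\OPT_2+\frac{\eta K}2 .
\]
Truncation at zero only raises a weight, so $\lambda_k(T)\ge\eta T(\ell_k(\bar h)-\gamma)_+$. This proves \eqref{eq:relaxed}.

For the stated parameters, the right side of \eqref{eq:relaxed} is $\OPT_2+\epsilon\le2$, and $\eta T/2\ge2/\epsilon^2$. So $\ell(\bar h)\le\OPT_2+\epsilon$ and $\ell_k(\bar h)\le\gamma+\epsilon$ for all $k$. Finally, $(a+b)^2\ge4ab$ gives $T_2\ge2K/\epsilon^4\ge2K/\epsilon^3$.
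\end{proof}

\section{Extension to False Positive/Negative Rates}

The proofs use no relation among the groups, or between the groups and the population. To cap false positive rates under $0/1$ loss, replace each $G_k$ by its set of negatively labeled points. To cap false negative rates, use its positively labeled points. Theorem~\ref{thm:relaxed} then applies as it stands, and this covers the extension in Section 5 of \cite{diana}.

\section{Conclusion}

Both algorithms converge for the same reason: the oracle brings the payoff down to at most the optimum in every round, and one update can raise it only slightly. The integral of the payoff is a multiple of the logarithm of the total weight for \mmFair, and it is the cumulative error plus a multiple of the squared norm of the weights for \mmFairCon. In each case it controls the errors of the output. The generalization bound of \cite{diana} is a uniform convergence statement that does not depend on the algorithm, and it is unaffected.

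\appendix

\section{Discussion of the Parameter Choices}
\label{app}

The proofs above do not use this appendix. It shows that the guarantees fail under the two parameter choices of \cite{diana} that we replaced. Here the learning rate $\eta_t$ may depend on the round, and the oracle may break ties arbitrarily. We specify models by their errors on disjoint groups. Any table of errors in $[0,1]$ can be realized: let the feature be the group index, let every label be $0$, and use the absolute loss.

\subsection{Initial Weights in \mmFair}

\begin{proposition}
For every $K\ge2$ there is an instance on which \mmFair, started from $q_k=|G_k|/n$ and run with any learning rates for $T<K$ rounds, has $\max_k\ell_k(\bar h)\ge\OPT_1+\frac12$.
\end{proposition}

For example, $K=30$ and $\epsilon=1/4$ give $\lceil T_1\rceil=28<K$.

\begin{proof}
Let $|G_k|=(2K+1)^{K-k}$ and $H=\{m_1,\dots,m_K\}$, where $\ell_k(m_j)=j/(2K)$ for $k\le j$ and $\ell_k(m_j)=1$ for $k>j$. The model $m_K$ shows that $\OPT_1\le1/2$.

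We claim that $h_t\in\{m_1,\dots,m_t\}$ for $t<K$. If this holds before round $t$, then groups $t,\dots,K$ have had error $1$ in every round so far. Their weights are thus still proportional to their sizes, and so $\sum_{k>t}\lambda_k<\lambda_t/(2K)$. Replacing $m_t$ by $m_j$ with $j>t$ raises the error of each group $k\le t$ by at least $1/(2K)$, and lowers each other error by at most $1$. This strictly increases the payoff, which proves the claim. It follows that $\ell_K(\bar h)=1$.
\end{proof}

\subsection{Learning Rate in \mmFairCon}

Gradient descent with rate $t^{-1/2}$ is known to fail on unbounded domains against adversarial losses \cite[Section 4.1]{op}. The next example shows that the guarantee for \mmFairCon\ fails as well, even though the learner plays best responses.

\begin{proposition}
For every $T\ge10^{22}$ there is an instance with $K=3$ on which \mmFairCon, run with $\eta_t=t^{-1/2}$ for $T$ rounds, has $\ell(\bar h)>\OPT_2+10^{-9}$.
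\end{proposition}

In particular, the output after $\lceil T_2\rceil$ rounds need not be $\epsilon$-optimal when $\epsilon\le10^{-9}$. We have not optimized the constants.

\begin{proof}
Put $\beta=10^{-6}$, $\sigma=1/(20\beta\sqrt T)<\beta$, and $\rho=\sqrt{\sigma/300}<10^{-4}$. Take three groups of equal size and $\gamma=1/2$. There are four models $A,B,C,D$, each described by an affine \emph{score} $S(x,y)=f+ax+by$:
\[
S_A=-20+4x,\qquad S_B=-8+x+y,\qquad S_C=\beta(1-x+2y),\qquad S_D=0 .
\]
The model with coefficients $(f,a,b)$ has errors
\[
\ell_1=\tfrac12+\rho a,\qquad \ell_2=\tfrac12+\rho b,\qquad \ell_3=\tfrac14+\tfrac f{100}-\rho(a+b),\qquad\text{so that}\quad \ell=\tfrac5{12}+\tfrac f{300}.
\]
The model $D$ is feasible, so $\OPT_2\le5/12$. Every model has $0<\ell_3<\gamma$, so $\lambda_3$ stays at zero. In the coordinates $(x,y)=300\rho\,(\lambda_1,\lambda_2)$, the payoff is $5/12+S(x,y)/300$. Round $t$ therefore picks a model of least score and adds $\sigma t^{-1/2}(a,b)$ to $(x,y)$. The run starts at the origin and has three phases, in none of which $x$ or $y$ is truncated.

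\begin{enumerate}
\item For $y=0$ and $0\le x\le4+4\beta$, we have $S_B<\min(S_C,S_D)$ and $S_A-S_B=3x-12$. So $A$ is played until $B$ takes over at a point $(4+\theta,0)$ with $0\le\theta\le4\beta$.

\item At $(4+\theta+y,\,y)$ with $0<y<3$, we have $S_A-S_B=3\theta+2y>0$ and $S_C=\beta(y-3-\theta)<S_D$, while $S_B=2y-4+\theta$. So $B$ is played until $C$ takes over at a point $(x_0,y_0)$ within $0.01$ of $(6,2)$ in each coordinate.

\item At $(x_0-u,\,y_0+2u)$ with $0<u\le0.1$, we have $S_C<0=S_D<S_A$. Also $S_B>S_C$, because $S_B-S_C$ is nonnegative at $u=0$ and has slope $1-5\beta$ in $u$. Since $\beta\sigma\sum_{t\le T}t^{-1/2}\le2\beta\sigma\sqrt T=0.1$, the model $C$ is played in all remaining rounds.
\end{enumerate}

Suppose the first two phases last $N$ rounds in total. The distances traveled in them give
\[
\sigma\sqrt N\le\sigma\sum_{t\le N}t^{-1/2}\le(1+\beta)+2.01<4,
\]
so $N\le16/\sigma^2=6400\beta^2T$. The average of $f$ over the run is then at least $\beta-21N/T>0.8\beta$. Hence $\ell(\bar h)-\OPT_2>0.8\beta/300>10^{-9}$.
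\end{proof}

\end{document}
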